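# Phase diffusion in the self-consistent theory of structured rotator networks and its dependence on feedback loops at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous state, randomly coupled rotators generate a network noise that perturbs their phases. For networks of several populations, Ranft and Lindner derived differential equations for the correlations of this noise. We ask how, according to these equations, the wiring between the populations sets the phase diffusion coefficients $D_\alpha$. We assume a strongly connected graph of populations and coupling functions with finitely many harmonics. We first prove that $0<D_\alpha<\infty$ for every coupling strength $K>0$ and all frequency distributions. For Gaussian frequency distributions whose widths are zero or vanish as powers of $K$, we then determine the exponent and prefactor of every $D_\alpha$, and the shape of every spectral line, as $K\to0$. The exponents solve a finite min-max problem on resonant trees. They depend only on the cycles of the graph if each population has a single frequency, these frequencies are rationally independent, and the coupling functions depend only on the presynaptic population. A ring of $P$ populations then has $D_\alpha\propto K^{2P}$, compared with $K^2$ for an unstructured network. For $P\ge3$, coupling one population of the ring to itself lowers the diffusion in $P-2$ others to order $K^{4P-2}$. If instead two neighbors in a sinusoidally coupled ring share their frequency, one diffusion coefficient diverges like $K^{10-4P}$. We also give explicit weak-coupling formulas for nonresonant balanced excitatory-inhibitory networks.

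## I. Introduction

An oscillator in a large random network can lose the memory of its phase without any external noise. In the asynchronous state, the summed output of the other units acts as a noise source. The power of this network noise at zero frequency is, up to a factor of two, the phase diffusion coefficient. It is a delicate quantity for units that rotate at nonzero frequencies, because without coupling they emit no power at zero frequency at all.

Self-consistent theories of network noise go back to the work of Sompolinsky, Crisanti and Sommers on rate units [1], later extended to several cell types [2]. Van Meegen and Lindner found a closed differential equation for a homogeneous network of phase rotators and solved it in special cases [3]. Ranft and Lindner added stochastic forcing [4] and then treated several populations [5]. By numerical integration they found that structure can strengthen or weaken the damping of correlations in an excitatory-inhibitory (E-I) network. They left the analytical study of their equations, and networks of more than two populations, for future work.

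Here we ask whether recurrence always makes the phases diffuse, and how the wiring between the populations determines the rate. Three lines of earlier work bear on this question.

First, disordered Kuramoto networks have been studied by iterative mean-field simulations [6] and by perturbation theory [7], and their correlation time can depend nonmonotonically on the disorder [8]. Pair correlations in finite Kuramoto networks have been related to short paths in the connectivity by expansions of second and third order [9]. The effects that we find can first appear at arbitrarily high order.

Second, a rapidly oscillating force produces a slow mean force, as in Kapitza's pendulum [10]. This classical argument suggests the leading weak-coupling behavior of a single population, and we claim no novelty for that formula. Higher orders of averaging can be organized by rooted trees [11], and trees with squared frequency denominators are familiar from Lindstedt series [12]. We borrow this bookkeeping. A diffusion coefficient, however, requires control for infinite times, and different populations turn out to evolve on different time scales.

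Third, a frequency modulation broadens a spectral line less when its correlation time is short. This is the motional narrowing of Anderson and Kubo [13]. In our problem the populations set these correlation times for each other.

For strongly connected networks with finitely many harmonics, we show that all populations diffuse at every coupling strength (Theorem 1). For Gaussian frequency spreads that are zero or vanish as powers of the coupling, we obtain the leading weak-coupling asymptotics for any such graph and any mean frequencies (Theorem 2). For rationally independent frequencies and presynaptic coupling functions, the exponents follow from a formula involving only the cycles of the graph and the scaling of the spreads (Theorem 3). All results concern the self-consistent equations of Ref. [5]. We do not address the derivation of these equations from a finite network.

Section II develops the general theory. Section III applies it to incommensurate frequencies, rings, frequency bands of fixed width and the balanced E-I network. Section IV summarizes the results and lists open problems.

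## II. General theory of phase diffusion for multiple populations

The rotators of populations $\alpha=1,\dots,P$ obey

$$\dot\theta^\alpha_m=\omega^\alpha_m+\sum_\beta\sum_{n=1}^{N_\beta}K^{\alpha\beta}_{mn}f_{\alpha\beta}(\theta^\beta_n),\qquad f_{\alpha\beta}(\theta)=\sum_{l\ne0}A^{\alpha\beta}_le^{il\theta}.\tag{1}$$

We take all weights proportional to an overall strength $K>0$. We set $\epsilon=K^2$ and $\epsilon G^l_{\alpha\beta}=N_\beta\langle(K^{\alpha\beta}_{mn})^2\rangle|A^{\alpha\beta}_l|^2$, so that $G^l_{\alpha\beta}=G^{-l}_{\alpha\beta}\ge0$ does not depend on $\epsilon$. The equations of Ref. [5] read

$$\ddot\Lambda_\alpha(t)=\epsilon\sum_\beta\sum_{l\neq0}G^l_{\alpha\beta}\,\Phi_\beta(lt)\,e^{-l^2\Lambda_\beta(t)},\qquad\Lambda_\alpha(0)=\dot\Lambda_\alpha(0)=0,\tag{2}$$

where $\Phi_\beta$ is the characteristic function of the frequencies in population $\beta$. In this theory the network noise has autocorrelation $C^\alpha_\xi=\ddot\Lambda_\alpha$, and the pointer $e^{i\theta}$ has the population-averaged autocorrelation $C^\alpha_x=\Phi_\alpha e^{-\Lambda_\alpha}$. The phase increment of a given rotator has variance $2\Lambda_\alpha$. The phase diffusion coefficient is therefore

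$$D_\alpha=\lim_{t\to\infty}\dot\Lambda_\alpha(t)=\int_0^\infty C^\alpha_\xi(t)\,dt.\tag{3}$$

We draw an edge $\beta\to\alpha$ if $G^l_{\alpha\beta}>0$ for some $l$. A *cycle* is a closed directed path without repeated populations, and an edge $\alpha\to\alpha$ is a cycle of length one. Two assumptions hold throughout:

- Only finitely many $G^l_{\alpha\beta}$ are nonzero.
- The network is *recurrent*: its graph is strongly connected and has at least one edge.

In particular, every population lies on a cycle.

### A. Diffusion at arbitrary coupling strength

We begin with the representation

$$\Lambda_\alpha(t)=\int\frac{1-\cos\nu t}{\nu^2}\,S_\alpha(d\nu),\tag{4}$$

where $S_\alpha$ is a finite symmetric positive measure and the integrand equals $t^2/2$ at $\nu=0$. By the Lévy-Khintchine formula [14], if $\Lambda$ has this form, then $e^{-\Lambda}$ is the characteristic function of a symmetric probability law.

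Consider the Picard iteration for Eq. (2), started at zero. If an iterate has the form (4), the right side of Eq. (2) is the Fourier transform of a finite symmetric positive measure, so the next iterate has that form too. All iterates are thus nonnegative. The right side is globally Lipschitz for nonnegative arguments, so the iterates converge locally uniformly to the unique solution on $\mathbb R$. Each $\ddot\Lambda_\alpha$ is continuous, even and positive definite, and Bochner's theorem gives Eq. (4) for the solution. The measure $S_\alpha$ is the spectrum of the network noise.

Put $\tilde S_\beta(d\nu)=S_\beta(d\nu)/(1+\nu^2)$ and split

$$l^2\Lambda_\beta(t)=\int(1-\cos\nu t)\,\tilde S_\beta(d\nu)+\int\frac{1-\cos\nu t}{\nu^2}\Big(l^2-\frac{\nu^2}{1+\nu^2}\Big)S_\beta(d\nu).$$

The second term has the form (4). Hence $e^{-l^2\Lambda_\beta}$ is the characteristic function of a symmetric law convolved with the compound Poisson law $e^{-\tilde S_\beta(\mathbb R)}\sum_k\tilde S_\beta^{*k}/k!$. We keep only $k=0,1$ in this sum, and only one pair of harmonics $\pm l$ in Eq. (2). For every edge $\beta\to\alpha$ this gives

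$$S_\alpha\ge\rho_{\alpha\beta}*(\delta_0+\tilde S_\beta)\tag{5}$$

with a nonzero symmetric positive measure $\rho_{\alpha\beta}$. By restricting $\rho_{\alpha\beta}$, we may assume that its support is compact.

Thus $S_\alpha\ge\rho_{\alpha\beta}$. Moreover, if $S_\beta\ge\mu$ for a compactly supported positive measure $\mu$, then $S_\alpha\ge c\,\rho_{\alpha\beta}*\mu$ for some $c>0$. We apply this twice around a cycle through $\alpha$ and obtain $S_\alpha\ge c\,\rho*\rho$, where $\rho$ is the convolution of the measures on the edges of the cycle.

For $0<\delta\le1$, cover the support of $\rho$ by $O(1/\delta)$ disjoint intervals $B_j$ of length $\delta$. The symmetry of $\rho$ and the Cauchy-Schwarz inequality give

$$(\rho*\rho)([-\delta,\delta])\ge\sum_j\rho(B_j)^2\ge c\,\delta .$$

By Eq. (4), for $t\geq 1$,

$$\Lambda_\alpha(t)\ge(1-\cos1)\,t^2\,S_\alpha([-1/t,1/t])\ge ct.$$

This holds for every population, so the right side of Eq. (2) decays exponentially. We have proved the following.

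**Theorem 1.** *In a recurrent network with finitely many harmonics, for every $\epsilon>0$ and arbitrary frequency distributions, all $C^\alpha_\xi$ and $C^\alpha_x$ decay at least exponentially, and $0<D_\alpha<\infty$ for every $\alpha$.*

Recurrence cannot simply be dropped. A population without input, with a single frequency $\omega\ne0$ and sinusoidal output, produces in its target the bounded function $\Lambda\propto1-\cos\omega t$.

### B. Resonant trees

We now let $\epsilon\to0$. The frequencies of population $\beta$ are taken to be Gaussian, with a fixed mean $\omega_\beta\in\mathbb R$ and standard deviation

$$\sigma_\beta=s_\beta\epsilon^{b_\beta},\qquad s_\beta>0,\quad 0<b_\beta\le\infty.\tag{6}$$

The value $b_\beta=\infty$ means $\sigma_\beta=0$, and we then call the frequency *sharp*. The spread generated by Erdős-Rényi connectivity in Ref. [5] has $b_\beta=1/2$. From here on, the constants $c,C$ and the symbols $O,o$ refer to small $\epsilon$ and are uniform in $t\ge0$. They may depend on $G,\omega,s,b$.

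With $u_\alpha=\Lambda_\alpha+\sigma_\alpha^2t^2/2$ we have $|C_x^\alpha|=e^{-u_\alpha}$ and

$$\ddot u_\alpha=\sigma_\alpha^2+\epsilon\sum_{\beta,l}G^l_{\alpha\beta}\,e^{il\omega_\beta t-l^2u_\beta}.\tag{7}$$

Let $\kappa=\epsilon+\max_\beta\sigma_\beta^2$. Since $u_\alpha\ge0$ and $|\ddot u_\alpha|\le C\kappa$ on $\mathbb R$, the quadratic $u_\alpha(t)+y\,\dot u_\alpha(t)+C\kappa y^2$ is nonnegative for all real $y$. Its discriminant gives

$$\dot u_\alpha^2\le C\kappa\,u_\alpha.\tag{8}$$

A *tree for $\alpha$* is a finite rooted tree $T$ whose vertices $v$ carry a population $\beta_v$ and a harmonic $l_v$. We write $r$ for the root and $\bar v$ for the parent of $v$, with the convention $\beta_{\bar r}=\alpha$. We require $G^{l_v}_{\beta_{\bar v}\beta_v}>0$ for all $v$. Thus the root drives $\alpha$, and every other vertex drives its parent. Trees are counted up to isomorphisms that preserve the root and the labels. For a set $B$ of vertices, define

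$$\nu(B)=\sum_{v\in B}l_v\omega_{\beta_v},\qquad u_T=\sum_{v\in T}l_v^2u_{\beta_v},\qquad w_T=\prod_{v\in T}G^{l_v}_{\beta_{\bar v}\beta_v}\prod_{v\ne r}l_{\bar v}^2.\tag{9}$$

A *trunk* is a connected set of vertices containing the root. The tree is *resonant* if $\nu(T)=0$. It is *primitive* if, in addition, no proper trunk has frequency zero. Every resonant tree has a primitive trunk, namely any minimal trunk of frequency zero.

Let $T_v$ consist of $v$ and its descendants. In a primitive tree $\nu(T_v)\neq0$ for $v\ne r$, because the complement of $T_v$ is a proper trunk. We can therefore define

$$c_T=\frac{w_T}{|\mathrm{Aut}\,T|}\prod_{v\ne r}\frac1{\nu(T_v)^2}>0.\tag{10}$$

Let $\mathcal R_\alpha$ be the finite set of primitive trees for $\alpha$ with $|T|\le4P$ vertices. It contains a tree with at most $2P$ vertices. Indeed, take a cycle $\alpha\leftarrow\beta_1\leftarrow\dots\leftarrow\beta_n=\alpha$ and harmonics $l_1,\dots,l_n$ that occur on its edges. Then the path

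$$(\beta_1,l_1),\dots,(\beta_n,l_n),(\beta_1,-l_1),\dots,(\beta_n,-l_n)\tag{11}$$

is resonant. We call it a *doubled cycle*.

### C. Reduction to an equation with positive terms

We show next that the oscillating force in Eq. (2) can be replaced, for all times, by the positive force $F_\alpha$, with double integral $W_\alpha$:

$$F_\alpha(t)=\sum_{T\in\mathcal R_\alpha}c_T\,\epsilon^{|T|}e^{-u_T(t)},\qquad W_\alpha(t)=\int_0^t(t-t')F_\alpha(t')\,dt'.\tag{12}$$

Here $u_T$ is evaluated on the exact solution. To measure errors we use

$$M=4P+1,\qquad\mathcal E=\sum_\beta e^{-u_\beta/2},\qquad\mathcal J(t)=\int_0^t\mathcal E .$$

#### 1. Repeated integration by parts

A *history* $H$ is a tree for $\alpha$ whose vertices are numbered $1,\dots,n$ so that parents precede their children. Let $\nu_k$ be the frequency of its first $k$ vertices. The history is *open* if all $\nu_k$ are nonzero. It is *closed* if $\nu_n=0$ and all earlier $\nu_k$ are nonzero. Put

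$$X_H=\epsilon^nw_He^{i\nu_nt-u_H},\qquad z_v=l_v^2\dot u_{\beta_v}-il_v\omega_{\beta_v},\qquad Z_k=z_1+\dots+z_k.\tag{13}$$

Then $\dot X_H=-Z_nX_H$, and Eq. (2) says that $\ddot\Lambda_\alpha=\sum_{|H|=1}X_H$. Since $\dot u$ is real, $|Z_k|\ge|\nu_k|$. For an open history, any polynomial $q$ in $1/Z_1,\dots,1/Z_n$ is therefore bounded along the solution, and so are its derivatives $\partial_v q=\partial q/\partial z_v$.

Using Eq. (7) for $\dot z_v$, we find

$$\frac{d}{dt}(qX_H)=-(Z_nq-\mathcal Lq)X_H+\sum_{v\in H}\ \sum_{H'}(\partial_vq)\,X_{H'},\qquad\mathcal L=\sum_{v\in H}l_v^2\sigma_{\beta_v}^2\partial_v.\tag{14}$$

The inner sum runs over all histories $H'$ obtained by attaching a vertex $n+1$ to $v$.

Fix an integer $L\ge1$ with $2L\min_\beta b_\beta\ge M$. Set $h_H=1$ for histories with one vertex. For an open $H$ and its extensions $H'$ at $v$, define recursively

$$q_H=\sum_{j=0}^{L-1}(Z_n^{-1}\mathcal L)^j\frac{h_H}{Z_n},\qquad h_{H'}=\partial_vq_H.\tag{15}$$

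Applying $Z_n-\mathcal L$ to $q_H$ gives a telescoping sum equal to $h_H+O(\epsilon^M)$. Hence Eq. (14) becomes

$$h_HX_H=-\frac{d}{dt}(q_HX_H)+\sum_{H'}h_{H'}X_{H'}+O(\epsilon^M\mathcal E),$$

where the sum now runs over all one-vertex extensions of $H$. We use this for every open history with fewer than $M$ vertices. Histories with $M$ vertices contribute $O(\epsilon^M\mathcal E)$, and so

$$\ddot\Lambda_\alpha=-\dot Q+\sum_{H\text{ closed}}h_HX_H+O(\epsilon^M\mathcal E),\qquad Q=\sum_{H\text{ open}}q_HX_H.\tag{16}$$

These sums, and those below, are restricted to $|H|<M$.

By induction, $h_H$ is even and $q_H$ is odd under $z\to-z$. At $t=0$, reversing the signs of all $l_v$ reverses $z$ and leaves $X_H$ unchanged. Therefore $Q(0)=0$. Also $Q(t)\to0$ as $t\to\infty$, by Theorem 1.

#### 2. Summation over the histories of a tree

Let $h^0_H$ and $q^0_H$ denote the functions (15) for $\mathcal L=0$. For a fixed tree $T$, write $z(B)=\sum_{v\in B}z_v$. We claim that

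$$\sum_{\text{numberings of }T}h^0_H(z)=\prod_{v\ne r}\frac{-1}{z(T_v)^2}\tag{17}$$

whenever $z(T)=0$ and no proper trunk has sum zero. The sum is over all numberings in which parents precede children.

To see this, first take real $z$ with $z_v<0$ for $v\ne r$ and $z(T)>0$. All trunks then have positive sums, and

$$q_H^0=\int_{t_1>\dots>t_n>0}e^{-\sum_vz_vt_v}\prod_{v\ne r}(t_v-t_{\bar v})\,dt_1\cdots dt_n.$$

This follows by induction on $n$. Substituting $t_v=t_n+t_v'$ for $v<n$ produces the factor $1/Z_n$ and the derivative with respect to $z_{\bar n}$, as in Eq. (15).

Summing over numberings enlarges the domain to all positive times with $t_v<t_{\bar v}$. We change variables to $t_r$ and the edge lengths $y_v=t_{\bar v}-t_v>0$. The remaining constraint is $t_r>m(y)$, where $m(y)$ is the largest total length of a path from the root. The exponent satisfies $\sum_vz_vt_v=z(T)t_r-\sum_{v\ne r}z(T_v)y_v$. We integrate over $t_r$ and use $h_H^0=z(T)q_H^0$ to get

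$$\sum_{\text{numberings}}h_H^0=\int_{y_v>0}e^{-z(T)m(y)}\prod_{v\ne r}\big(-y_v\,e^{z(T_v)y_v}\big)\,dy.$$

Now decrease $z_r$ until $z(T)=0$. Dominated convergence gives Eq. (17) on an open set of real points of this hyperplane. Both sides are rational functions, so the claim follows.

Every admissible numbering of a primitive tree is a closed history, and each history arises from exactly $|\mathrm{Aut}\,T|$ numberings. At $t=0$ we have $z_v=-il_v\omega_{\beta_v}$. By Eq. (17), the sum of $w_Hh^0_H(z(0))$ over the histories of a primitive tree $T$ is therefore $c_T$.

#### 3. Estimates for all times

For a closed history, $X_H$ is positive. If its tree is not primitive, it has a smaller primitive trunk. Since $u\geq0$, this gives $X_H\le C\epsilon F_\alpha$.

If its tree is primitive, then $X_H\le CF_\alpha$, and we distinguish two cases.

- At times when $u_H\le2M\ln(1/\epsilon)$, Eq. (8) gives $h_H(z(t))=h^0_H(z(0))+O\big(\sqrt{\kappa\ln(1/\epsilon)}\big)$. This error tends to zero.
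- At all other times, $X_H\le C\epsilon^Me^{-u_H/2}\le C\epsilon^M\mathcal E$.

Altogether,

$$\sum_{H\text{ closed}}h_HX_H=(1+o(1))F_\alpha+O(\epsilon^M\mathcal E),\qquad\sum_{H\text{ closed}}X_H\le CF_\alpha.\tag{18}$$

Integrating Eq. (16) once gives

$$\dot\Lambda_\alpha=-Q+(1+o(1))\dot W_\alpha+O(\epsilon^M\mathcal J).\tag{19}$$

To integrate $Q$, we repeat the procedure of Eq. (15) for each of its terms, starting from $q_H$ in place of $h_H$. With Eq. (18), this gives $Q=-d\tilde Q/dt+O(F_\alpha+\epsilon^M\mathcal E)$, where $\tilde Q=O(\epsilon)$. Hence

$$\Lambda_\alpha=(1+o(1))W_\alpha+O\big(\epsilon+\dot W_\alpha+\epsilon^M(1+t)\mathcal J\big).$$

We bound the error terms by $1+W_\alpha$. Since $0\le F_\alpha\le C\epsilon$, we have $\dot W_\alpha^2=2\int_0^t\dot W_\alpha F_\alpha\le C\epsilon W_\alpha$, and so $\dot W_\alpha=o(1+W_\alpha)$. On $[0,1]$ all $u_\beta$ are $O(\kappa)$, and $\mathcal R_\alpha$ contains a tree with at most $2P$ vertices. Thus $F_\alpha\ge c\epsilon^{2P}$ on $[0,1]$, and $W_\alpha(t)\ge c\epsilon^{2P}(t-1)$ for all $t\geq0$. It follows that

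$$|\Lambda_\alpha-W_\alpha|\le\big[o(1)+C\epsilon^{2P+1}\mathcal J(t)\big](1+W_\alpha).\tag{20}$$

As long as $\mathcal J(t)\le\epsilon^{-2P-1/2}$, the bracket is below $1/2$ for every population. Then $u_\alpha\ge(W_\alpha-1)/2$, and the linear lower bound on $W_\alpha$ gives $\mathcal J(t)\le C\epsilon^{-2P}$. For small $\epsilon$ this is strictly better than the assumed bound. By continuity of $\mathcal J$, it holds for all $t$.

The bracket in Eq. (20) is therefore $o(1)$. The last term in Eq. (19) is $O(\epsilon^{2P+1})$, whereas $\int_0^\infty F_\alpha\ge c\epsilon^{2P}$. We arrive at

$$\Lambda_\alpha=W_\alpha+o(1+W_\alpha),\qquad D_\alpha=(1+o(1))\int_0^\infty F_\alpha(t)\,dt.\tag{21}$$

Only finitely many denominators occurred, so no Diophantine condition on the frequencies was needed.

### D. The hierarchy of time scales

Suppose that population $\beta$ loses its coherence at times of order $\epsilon^{-a_\beta}$. A tree then acts until the first of its populations has done so. This suggests setting $a(T)=\min_{v\in T}a_{\beta_v}$ and requiring

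$$a_\alpha=\min\Big\{b_\alpha,\ \min_{T\in\mathcal R_\alpha}\max\big(\tfrac12|T|,\ |T|-a(T)\big)\Big\}.\tag{22}$$

We first show that this system has exactly one solution. Its right side maps $[0,2P]^P$ continuously into itself, so a solution exists by Brouwer's theorem. Its components are positive. The function

$$k_T(x)=|T|-x-\min(x,a(T))\tag{23}$$

is strictly decreasing and vanishes at $x=\max(|T|/2,|T|-a(T))$. Equation (22) thus says that $a_\alpha\le x$ exactly when $b_\alpha\le x$ or $k_T(x)\le0$ for some $T\in\mathcal R_\alpha$. This condition depends on $a$ only through the numbers $\min(a_\beta,x)$.

If there were two solutions, let $x$ be the smallest value that either takes at a population where they differ. The numbers $\min(a_\beta,x)$ then agree for both solutions, and hence so do the sets $\{\alpha:a_\alpha\le x\}$. This contradicts the choice of $x$. The solution can be computed by raising $x$ from zero and fixing $a_\alpha=x$ when the condition is first met.

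We now go through the distinct values $x$ of the $a_\alpha$ in increasing order and prove two statements by induction.

1. If $a_\alpha>x$, then $u_\alpha(t\epsilon^{-x})\to0$ locally uniformly in $t\ge0$.
2. If $a_\alpha=x$, then $u_\alpha(t\epsilon^{-x})$ converges locally uniformly to a function $U_\alpha(t)$, and $u_\alpha(t\epsilon^{-x})\ge ct-C$ for all $t\ge0$.

Once these hold at the value $a(T)$, dominated convergence gives

$$\epsilon^{a(T)}\int_0^\infty e^{-u_T}dt\ \longrightarrow\ \Theta_T:=\int_0^\infty\exp\Big(-\sum_{v:\,a_{\beta_v}=a(T)}l_v^2U_{\beta_v}(t)\Big)dt\in(0,\infty).\tag{24}$$

For the induction step, put $V_\alpha(t)=W_\alpha(t\epsilon^{-x})+s_\alpha^2\epsilon^{2(b_\alpha-x)}t^2/2$. By Eq. (21), $u_\alpha(t\epsilon^{-x})=V_\alpha+o(1+V_\alpha)$. By Eq. (12),

$$\dot V_\alpha(t)=s_\alpha^2\epsilon^{2(b_\alpha-x)}t+\sum_{T\in\mathcal R_\alpha}c_T\,\epsilon^{k_T(x)}\Big[\epsilon^{\min(x,a(T))}\int_0^{t\epsilon^{-x}}e^{-u_T(t')}dt'\Big].\tag{25}$$

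If $a(T)\ge x$, the bracket is at most $t$. If $a(T)<x$, the induction hypothesis shows that it is bounded and tends to $\Theta_T$ for every $t>0$. The second case does not occur for the smallest $x$.

For $a_\alpha>x$, the exponents $b_\alpha-x$ and $k_T(x)$ are all positive. This proves statement 1.

For $a_\alpha=x$, these exponents are nonnegative, and at least one is zero. The $V_\alpha$ are then locally Lipschitz, uniformly in $\epsilon$, and have locally uniformly convergent subsequences. Every limit satisfies $U_\alpha(0)=0$ and

$$\dot U_\alpha(t)=s_\alpha^2\,t\,\mathbf 1_{b_\alpha=a_\alpha}+\sum_{T\in\mathcal R_\alpha:\ k_T(a_\alpha)=0}c_T\times\begin{cases}\Theta_T,&a(T)<a_\alpha,\\[4pt] \displaystyle\int_0^t\exp\Big(-\sum_{v:\,a_{\beta_v}=a_\alpha}l_v^2U_{\beta_v}(t')\Big)dt',&a(T)\ge a_\alpha.\end{cases}\tag{26}$$

For the populations with $a_\alpha=x$, this is a smooth autonomous system of second order with prescribed initial values and slopes. Its solution is unique, so the whole family converges.

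At least one positive term is present in Eq. (26), so $U_\alpha(1)>0$. The function $V_\alpha$ is convex with $V_\alpha(0)=0$, and hence $V_\alpha(t)\ge tV_\alpha(1)$ for $t\ge1$. This proves statement 2 and completes the induction.

Inserting Eq. (24) into Eq. (21) gives our main result. We write $\sim$ when the ratio of two expressions tends to one.

**Theorem 2.** *Consider a recurrent network with finitely many harmonics and Gaussian frequencies with arbitrary fixed means and spreads (6). Let $a$ be the unique solution of Eq. (22), and let $U_\alpha$ and $\Theta_T$ be defined by Eqs. (26) and (24) in increasing order of $a$. As $\epsilon\to0$,*

$$D_\alpha\sim\epsilon^{d_\alpha}\sum_{\substack{T\in\mathcal R_\alpha\\|T|-a(T)=d_\alpha}}c_T\,\Theta_T,\qquad d_\alpha=\min_{T\in\mathcal R_\alpha}\big(|T|-a(T)\big),\tag{27}$$

*and the prefactor is finite and positive. Moreover, $|C_x^\alpha(t\epsilon^{-a_\alpha})|\to e^{-U_\alpha(t)}$ uniformly on $[0,\infty)$ and in $L^1(0,\infty)$.*

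The population-averaged spectral line thus has a width of order $\epsilon^{a_\alpha}$. After rescaling around $\omega_\alpha$, it converges uniformly to the Fourier transform of $e^{-U_\alpha(|t|)}$. The line is Lorentzian when only the constant terms $\Theta_T$ appear in Eq. (26), which is the case of motional narrowing.

## III. Application to rings and to a balanced excitatory-inhibitory network

### A. Simplification of the theory for incommensurate frequencies

Assume that $\omega_1,\dots,\omega_P$ are linearly independent over the rationals. Assume also that the coupling functions depend only on the presynaptic population, $f_{\alpha\beta}=f_\beta$. We say that a cycle $\Gamma$ *feeds* $\alpha$, written $\Gamma\to\alpha$, if $\beta\to\alpha$ for some $\beta\in\Gamma$. A cycle feeds each of its own members. Let $a(\Gamma)=\min_{\beta\in\Gamma}a_\beta$.

In a resonant tree $T$ for $\alpha$, the harmonics of each population must now sum to zero separately. Every population that occurs therefore occurs at least twice. In particular, the population of the root occurs at a second vertex. The path from that vertex to the root is a closed walk, and it contains a cycle $\Gamma$ through the population of the root. This cycle feeds $\alpha$ and satisfies

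$$|T|\ge2|\Gamma|,\qquad a(T)\le a(\Gamma).\tag{28}$$

Conversely, let $\Gamma$ feed $\alpha$ through $\beta_1$. The doubled cycle (11) rooted at $\beta_1$ is a tree for $\alpha$, because all edges leaving $\beta_1$ carry the same harmonics. It is primitive, because each proper trunk contains some population exactly once. It gives equality in Eq. (28). The minima in Eqs. (22) and (27) can therefore be taken over doubled cycles.

Applying Eq. (22) to the members of $\Gamma$ gives $a(\Gamma)\le\max(|\Gamma|,2|\Gamma|-a(\Gamma))$, that is, $a(\Gamma)\le|\Gamma|$. The maximum in Eq. (22) is thus attained by its second entry, and $a_\alpha=\min(b_\alpha,d_\alpha)$. Consequently,

$$d_\alpha=\min_{\Gamma\to\alpha}\Big[2|\Gamma|-\min_{\beta\in\Gamma}\min(b_\beta,d_\beta)\Big].\tag{29}$$

For any solution $d$ of Eq. (29), the vector $a=\min(b,d)$ again satisfies $a(\Gamma)\le|\Gamma|$ and hence solves Eq. (22). So Eq. (29) has only one solution.

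For sharp frequencies, let $\gamma$ be the length of the shortest cycle in the graph. From $a(\Gamma)\le|\Gamma|$ we get $d_\alpha\ge\gamma$ for all $\alpha$, with equality somewhere on a shortest cycle. Equation (29) then gives $d_\alpha\le2P-\gamma$.

**Theorem 3.** *In the setting of Theorem 2, let the mean frequencies be rationally independent and let $f_{\alpha\beta}=f_\beta$. Then $D_\alpha$ is asymptotic to a positive multiple of $K^{2d_\alpha}$, where $d$ is the unique solution of Eq. (29). If all frequencies are sharp, then*

$$a_\alpha=d_\alpha=\min_{\Gamma\to\alpha}\Big(2|\Gamma|-\min_{\beta\in\Gamma}d_\beta\Big),\qquad\min_\alpha d_\alpha=\gamma,\qquad\max_\alpha d_\alpha\le2P-\gamma.\tag{30}$$

For sharp frequencies, the broadest line thus reveals the length of the shortest feedback loop. An unstructured network has all edges, so all its exponents equal one.

If instead all $b_\beta=1/2$, Eq. (29) is solved by $d_\alpha=2\gamma_\alpha-1/2$. Here $\gamma_\alpha$ is the length of the shortest cycle that feeds $\alpha$.

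### B. Rings of populations

We consider the ring $1\to2\to\dots\to P\to1$ with sharp frequencies and $f_{\alpha\beta}=f_\beta$.

#### 1. Incommensurate frequencies

Equation (30) gives $d_\alpha=P$, so that $D_\alpha\propto K^{2P}$.

For sinusoidal coupling, with harmonics $\pm1$ only, the line shape is explicit. The trees in Eq. (26) contain every population exactly twice. Let $\chi_\alpha$ be the sum of their coefficients $c_T$, and let $\chi=\sum_\alpha\chi_\alpha$. Then $\ddot U_\alpha=\chi_\alpha\exp(-2\sum_\beta U_\beta)$ with zero initial data, and

$$e^{-U_\alpha(t)}=\big[\cosh(\sqrt\chi\,t)\big]^{-\chi_\alpha/\chi},\qquad D_\alpha\sim\frac{\chi_\alpha}{\sqrt\chi}K^{2P}.\tag{31}$$

Let $G^{\pm1}=1/2$ on each edge. For $P=1$ we recover the Kapitza value $D\sim K^2/(\sqrt2\,|\omega_1|)$.

The case $P=2$ is a loop of two populations without connections inside either of them. Eight trees contribute: four paths, and four trees whose root has two children. Each has $c_T=1/[16\,\omega_1^2\omega_2^2(\omega_1\pm\omega_2)^2]$, and each sign occurs four times. Hence

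$$D_1\sim D_2\sim\frac{\sqrt{\omega_1^2+\omega_2^2}}{2\,|\omega_1\omega_2(\omega_1^2-\omega_2^2)|}\,K^4.\tag{32}$$

#### 2. One population coupled to itself

Let $P\ge3$, keep the frequencies rationally independent, and add the edge $1\to1$. The new cycle feeds only populations 1 and 2. Equation (30) gives

$$D_1,\,D_2\propto K^2,\qquad D_3,\dots,D_P\propto K^{4P-2}.\tag{33}$$

This attains the upper bound in Eq. (30). Adding connections has made $P-2$ populations more coherent, by a factor of order $K^{-(2P-2)}$. The variance $C^\alpha_\xi(0)$ of their input is unchanged. But their slow input is carried by trees that pass through population 1, and the new edge shortens the lifetime of these trees from $\epsilon^{-P}$ to $\epsilon^{-1}$.

#### 3. Two neighbors with equal frequencies

We return to the plain ring, with $P\ge3$ and sinusoidal coupling. Let $\omega_1=\omega_2$, and let $\omega_2,\dots,\omega_P$ be rationally independent. Population 3 now has the primitive tree $(2,1),(1,-1)$, and no smaller one.

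A resonant tree for any $\alpha\ne3$ has its root outside population 2. The frequency of the root must be canceled by another vertex. The path from the root to that vertex, ends included, visits every population. The tree therefore contains each of the populations $3,\dots,P$ at least twice and has at least $2P-2$ vertices.

This size is attained. Take a path that visits each population once, with opposite harmonics for populations 1 and 2. For each $\beta\ge3$, attach a second vertex of population $\beta$, with the opposite harmonic, to the path vertex whose population follows $\beta$ on the ring.

Substitution now shows that Eq. (22) is solved by $a_3=1$ and $a_\alpha=2P-3$ for $\alpha\ne3$. Equation (27) gives $d_3=2-(2P-3)$, so

$$D_3\propto K^{10-4P}\to\infty\qquad(K\to0).\tag{34}$$

The input to population 3 contains a weak but almost static component, with variance of order $\epsilon^2$ and lifetime of order $\epsilon^{3-2P}$. The spectral line of population 3 is Gaussian, with width of order $K^2$. It narrows while the diffusion coefficient diverges.

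### C. Frequency bands of fixed width

High powers of $K$ do not require a vanishing frequency spread. Keep the assumptions of Sec. III A on the $\omega_\beta$ and the coupling functions. Replace the Gaussian laws by fixed densities in $C^2(\mathbb R)$ that are supported in $[\omega_\beta-\delta,\omega_\beta+\delta]$. Put $n=2\gamma_\alpha$ and $u=\Lambda$.

We repeat Sec. II C 1 with $\mathcal L=0$. Each vertex now carries an independent frequency $\Omega_v$ drawn from the density of its population. We use $\Omega_v$ in Eq. (13), but still classify histories as open or closed by the centers $\omega_\beta$. For small $\delta$, the $|Z_k|$ of all open histories with at most $n$ vertices stay bounded away from zero. Equation (14) holds after averaging over the $\Omega_v$, and again $Q(0)=Q(\infty)=0$.

By Eq. (28), no history closes before it has $n$ vertices, and the closed histories with $n$ vertices are primitive. We stop the expansion at $n+1$ vertices and obtain exactly

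$$D_\alpha=\sum_H\int_0^\infty\langle h_HX_H\rangle\,dt.$$

The sum contains the closed histories with $n$ vertices and all one-vertex extensions of the open ones with $n$ vertices.

Two integrations by parts in the frequency of the root give $|\langle h_HX_H\rangle|\le C\epsilon^{|H|}/(1+t^2)$. At fixed $t$, both $\Lambda$ and $\dot\Lambda$ tend to zero with $\epsilon$. We can therefore pass to the limit in $\epsilon^{-n}D_\alpha$ by dominated convergence. In the limit, reversing all harmonics is equivalent to reversing $t$, so the sum of the integrals is half the sum of the integrals over $\mathbb R$. Fourier inversion and Eq. (17) give

$$\epsilon^{-n}D_\alpha\ \longrightarrow\ \pi\sum_{T\in\mathcal R_\alpha,\ |T|=n}\Big\langle c_T(\Omega)\,\delta_0\Big(\sum_vl_v\Omega_v\Big)\Big\rangle.\tag{35}$$

Here $\delta_0$ is the Dirac function, and $c_T(\Omega)$ is Eq. (10) evaluated with the $\Omega_v$. It is bounded below by a positive constant. For a doubled cycle, $\sum_vl_v\Omega_v$ is the difference of two independent copies of a variable with a continuous density, so its density at zero is positive. The limit (35) is therefore positive.

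**Proposition 4.** *In a recurrent network with finitely many harmonics and $f_{\alpha\beta}=f_\beta$, let the frequencies have fixed $C^2$ densities supported in sufficiently narrow bands around rationally independent centers. Then, as $K\to0$, $D_\alpha$ is asymptotic to a positive multiple of $K^{4\gamma_\alpha}$, where $\gamma_\alpha$ is the length of the shortest cycle feeding $\alpha$.*

### D. The balanced network and its unstructured counterpart

The balanced network of Ref. [5] has $J_{\alpha I}=-\sqrt g\,J_{\alpha E}$ with $g=N_E/N_I$. We write $J_{\alpha E}=Kj_\alpha$ with $j_\alpha>0$ and take a common coupling function $f$. Then $G^l_{\alpha\beta}=j_\alpha^2g_\beta|A_l|^2$, where $g_E=1$ and $g_I=g$.

We assume that $\omega_E$ and $\omega_I$ are nonzero and that $l\omega_E\ne l'\omega_I$ for all harmonics $l,l'$ of $f$. The smallest resonant trees are then the pairs $(\beta,l),(\beta,-l)$, with

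$$c_T=j_\alpha^2j_\beta^2g_\beta^2|A_l|^4/\omega_\beta^2 .$$

For sharp frequencies, $a_\alpha=d_\alpha=1$. Equation (26) is solved by $U_\alpha=j_\alpha^2\lambda$, where

$$\ddot\lambda=\sum_{\beta,l}\frac{j_\beta^2g_\beta^2|A_l|^4}{\omega_\beta^2}\,e^{-2l^2j_\beta^2\lambda},\qquad\lambda(0)=\dot\lambda(0)=0 .$$

Equation (27) reads $D_\alpha\sim\epsilon j_\alpha^2\dot\lambda(\infty)$. Multiplying the equation for $\lambda$ by $\dot\lambda$ and integrating, we obtain

$$D_\alpha\sim J_{\alpha E}^2\Big(\frac1{\omega_E^2}+\frac{g^2}{\omega_I^2}\Big)^{1/2}\Big(\sum_{l\ne0}\frac{|A_l|^4}{l^2}\Big)^{1/2}.\tag{36}$$

For Erdős-Rényi connectivity with connection probability $p<1$ and no intrinsic spread, Ref. [5] gives $\sigma_\alpha^2=(1-p)(1+g)J_{\alpha E}^2$. Now $a_\alpha=1/2$, $U_\alpha=s_\alpha^2t^2/2$ and $\Theta_T=\sqrt\pi/(2|l|s_\beta)$. The diffusion coefficient becomes cubic in the coupling:

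$$D_\alpha\sim\frac{\sqrt\pi\,J_{\alpha E}^2}{2\sqrt{(1-p)(1+g)}}\Big(\frac{J_{EE}}{\omega_E^2}+\frac{g^2J_{IE}}{\omega_I^2}\Big)\sum_{l\ne0}\frac{|A_l|^4}{|l|}.\tag{37}$$

Finally, let $J_{EE}=J_{IE}$. The unstructured network of Ref. [5] then obeys the same equations with $g_E$ and $g_I$ interchanged. If $D_0$ is its diffusion coefficient, the Erdős-Rényi case gives

$$\frac{D_\alpha}{D_0}\ \longrightarrow\ \frac{g^2\omega_E^2+\omega_I^2}{\omega_E^2+g^2\omega_I^2}.\tag{38}$$

For sharp frequencies, the limit is the square root of this ratio. For $g>1$, structure thus reduces the phase diffusion at weak coupling exactly when the inhibitory units rotate faster. With $g=4$ and $\omega_I=3\omega_E$, and a coupling function that meets the nonresonance condition, the ratio (38) is $5/29$. Exchanging the two frequencies turns it into $29/5$. Both effects have the direction found numerically at finite coupling in Figs. 3 and 4 of Ref. [5].

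## IV. Summary & outlook

We have studied phase diffusion in the self-consistent equations for recurrent networks of rotator populations with finitely many harmonics. Every population diffuses at every coupling strength, because two passes around a feedback loop always create power at zero frequency. At weak coupling, with Gaussian spreads that are zero or vanish as powers of the coupling, Eqs. (22) to (27) give all exponents, prefactors and line shapes.

In the nonresonant balanced E-I network with equal inputs, structure changes the diffusion coefficient by a finite factor. In graphs with fewer edges it changes the exponent. The ring examples show that additional connections can make distant populations far more coherent, and that a single resonance can make a diffusion coefficient diverge as the coupling vanishes.

Several questions remain open. Our asymptotics hold for a fixed graph and fixed mean frequencies, and they are not uniform in $P$ or near resonances. It would be interesting to know how the diffusion in a long ring depends on $P$ at fixed coupling. Pulse-like coupling functions with infinitely many harmonics bring in small denominators at every order. In graphs that are not strongly connected, a population may lie downstream of a loop and yet have no resonant tree, and our method then gives no asymptotic formula. Finally, intrinsic noise [4] and finite population sizes should eventually mask a very small $D_\alpha$. Determining that crossover would show how large a network must be for the high exponents to be observed.
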